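\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[algo2e,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{reminder}[1]{\medskip\noindent\textbf{Reminder of #1.}\em}{\smallskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Test}{\textup{\texttt{Test}}}
\newcommand{\Release}{\textup{\texttt{Release}}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\am}{am}
\DeclareMathOperator{\AGM}{AGM}

\title{Optimal Private Testing under Arbitrary Stopping Rules}
\author{Claude}
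\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who asks threshold queries about a private dataset has to stop at some point. Composition theorems cover the rule ``stop after $m$ queries,'' and the sparse vector technique covers the rule ``stop after $k$ positive answers.'' We ask what every other stopping rule costs.

We determine the optimal error of $(\eps,\delta)$-differentially private testing for every finite stopping rule, up to universal constant factors, including the dependence on $\delta$ and on the confidence. A single mechanism is optimal for all rules. It lets the analyst bet on each answer and charges according to the outcome of the bet. The matching lower bound holds for counting queries, even against mechanisms that see all future queries. The characterization extends to programs that interleave tests with selections.

We also find the exact leading constant under Gaussian differential privacy, for every rule that branches enough. It is obtained by solving an arithmetic--geometric mean equation at each node of the tree of transcripts. Jacobi elliptic functions give both the optimal mechanism and the optimal attack.
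\end{abstract}

\section{Introduction}

Many differentially private (DP) algorithms touch their data through a sequence of adaptively chosen threshold tests. How accurately the tests can be answered depends on when the sequence is promised to end. If it ends after $m$ tests, composition \cite{DRV10} gives error growing roughly like $\sqrt m$. If it also ends at the $k$-th positive answer, the sparse vector technique (SVT) \cite{DNRRV09,HR10} does much better. For this rule, Cohen, Lyu, Nelson, Sarl\'os and Stemmer \cite{CLNSS23} obtained error
\begin{equation}\label{eq:old}
O\big((\sqrt{k\log(1/\delta)}\,\log m+\log(1/\beta))/\eps\big)
\end{equation}
with probability $1-\beta$, for $\beta\ge 2^{-m}$. Their testing procedure draws one hidden parameter at the start and then keeps count of positive answers.

A bound on the number of positives is one promise among many. An analyst may know that positives come in bursts, that they thin out over time, that the answers compress well, or that the tests are the comparisons of a particular search procedure. Each promise describes a set of possible transcripts. We ask for the best error that this set allows.

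\begin{definition}[Testing under a stopping rule]
A \emph{stopping rule} is a finite binary tree $T$ with $|T|\ge2$ leaves, in which every internal node has two outgoing edges, labeled $\bot$ and $\top$. The mechanism holds $D\in\calX^n$. Starting at the root, the analyst submits a sensitivity-$1$ query $f:\calX^n\to\mathbb R$, receives an answer, and follows the corresponding edge, until a leaf is reached. The answer $\top$ is \emph{$\alpha$-accurate} if $f(D)\ge-\alpha$, and $\bot$ is $\alpha$-accurate if $f(D)\le\alpha$.

We write $\alpha^*(T)$ for the infimum of those $\alpha$ such that, for all $\calX$ and $n$, some $(\eps,\delta)$-DP mechanism gives only $\alpha$-accurate answers with probability at least $1-\beta$, for every dataset and analyst.
\end{definition}

Thresholds are absorbed into the queries, and neighboring datasets differ in one row. Throughout, $\eps\in(0,1]$ and $L:=\ln(\eps/\delta)$, with $L=\infty$ if $\delta=0$.

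Our mechanism is Algorithm~\ref{algo:main}. It samples a hidden radius $R$ once, and never errs by more than $R$. A call to $\Test$ comes with a \emph{guess} $g$ of the answer and a \emph{stake} $w\ge1$. A second function, $\Release$, returns numerical answers. Given an accounting parameter $\tau\ge1$, we \emph{charge}
\[
h_\tau(w):=\min\{w^2,\tau w\}\ \text{ for a wrong guess},\qquad
e^{1-w}\ \text{ for a right guess},\qquad
1\ \text{ for a }\Release.
\]
The mechanism does not need to know the stopping rule. The rule enters only through the way the analyst bets.

\begin{algorithm2e}[h]
\LinesNumbered\DontPrintSemicolon
\caption{Private Testing with Bets}\label{algo:main}
\SetKwProg{Fn}{Function}{:}{}
\SetKwProg{Init}{initialize}{:}{}
\KwIn{A dataset $D$. Parameters $\eps$, $L$ and $r>0$.}
\Init{}{Sample $R$ from $[r,\,r+8L/\eps)$ with density proportional to $e^{-\eps R/4}$\;}
\Fn{$\Test(f,g,w)$}{
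 $x\gets f(D)$ if $g=\bot$, and $x\gets -f(D)$ if $g=\top$\;
 $y\gets\max\{R-x,0\}$, \ $z\gets\max\{R+x,0\}$\;
 \KwRet{\textup{$g$ with probability $y^2/(y^2+z^2e^{-6wy/r})$, and the other answer otherwise}}\;
}
\Fn{$\Release(f)$}{
 Sample $u$ from $[-R,R]$ with density $\frac{15}{16}(R^2-u^2)^2/R^5$\;
 \KwRet{$f(D)+u$}\;
}
\end{algorithm2e}

\paragraph*{Meta Privacy Theorem.}
Calls may be interleaved, and queries, guesses and stakes may all depend on earlier answers.

\begin{theorem}\label{theo:privacy}
Let $0\le\delta\le\eps/e$. Suppose that the analyst makes a bounded number of calls, and that the total charge is at most $B$ on every transcript. Then Algorithm~\ref{algo:main} is $(\eps,\delta)$-DP if
\[
\text{\textup{(i)}}\quad r\ge 200\,(B/\tau+\tau L)/\eps,
\qquad\text{or}\qquad
\text{\textup{(ii)}}\quad \tau=1\ \text{ and }\ r\ge72B/\eps .
\]
For every $\beta\in[0,1)$, its error is at most $r+\min\{4\ln(1/\beta),8L\}/\eps$ with probability at least $1-\beta$.
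\end{theorem}

\paragraph*{Optimality.}
A \emph{strategy} on $T$ assigns a guess and a stake to each internal node. Let $B_\tau(T)$ be the minimum, over strategies, of the largest total charge of a root-to-leaf path. It can be computed bottom-up by solving one scalar equation per node (Lemma~\ref{lem:equalize}). Define
\[
\Lambda(T):=\min\Big\{\ln|T|,\ \inf_{\tau\ge1}\big(B_\tau(T)/\tau+\tau L\big)\Big\}.
\]
Our main result is that no mechanism beats the best betting strategy by more than a constant factor, whatever the rule.

\begin{theorem}\label{theo:main}
For every stopping rule $T$ and all $\eps\in(0,1]$, $\delta\in[0,\eps/100]$ and $\beta\in[0,1/100]$,
\[
\alpha^*(T)=\Theta\left(\frac{\Lambda(T)+\min\{L,\ln(1/\beta)\}}{\eps}\right),
\]
with universal constants. Algorithm~\ref{algo:main} attains the upper bound. The lower bound holds for counting queries, and for \emph{offline} mechanisms, which are given the queries at all nodes of $T$ in advance and only have to output a leaf.
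\end{theorem}

In particular, for every stopping rule the cost of high confidence is additive, and looking ahead saves at most a constant factor. Theorems~\ref{theo:privacy} and~\ref{theo:main} are proved in Sections~\ref{sec:privacy} and~\ref{sec:optimal}.

\subsection{Relation to Prior Work}

\paragraph{Comparison with SVT and its generalizations.}
The outline of our privacy proof comes from \cite{CLNSS23}, which builds on \cite{LSL17,ZW20}: shift one hidden parameter, and bound a R\'enyi divergence in one direction only. In the coin game of \cite{CLNSS23}, one of the two answers is free. Here both answers have a price, and the analyst moves along the trade-off between the two prices. A shared random radius appears in the $\ell_\infty$ mechanism for pure DP \cite{HT10,SU16}.

Letting the analyst guess is an idea from the target-charging technique of Cohen and Lyu \cite{CL23}, where one pays for answers that differ from a stated prior. That technique was recently combined with privacy filters \cite{ATC26}. Kaplan, Mansour and Stemmer \cite{KMS21} refine SVT in another direction, by charging individual records. These works give upper bounds. Chaturvedi, Henzinger and Upadhyay \cite{CHU26} give nearly matching bounds for finding the first positive among black-box private tests. We know of no earlier characterization for general stopping rules under approximate DP. Unlike \cite{CLNSS23,CL23,CHU26}, we treat only low-sensitivity queries, and not black-box private tests.

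\paragraph{Comparison with prior lower bounds.}
For $\delta=0$, the quantity $\ln|T|$ is what packing \cite{HT10} and the exponential mechanism \cite{MT07} give for the offline problem, so the substance of Theorem~\ref{theo:main} is the case $\delta>0$. There, fingerprinting arguments handle particular product-like problems, including marginals \cite{BUV14,SU16}, top-$k$ selection \cite{SU17}, and query release over a bounded domain \cite{LT24}. We replace fingerprinting by a spectral argument that can be tuned separately at each node.

We use group privacy to capture the dependence on $\delta$, as in \cite{SU16}. We also average over datasets with the same query values, an idea from \cite{BDKT12}. This makes our hard datasets very large, so we do not rule out better bounds for small $n$. Dirichlet eigenfunctions have been used in related extremal problems, such as minimizing Fisher information on an interval \cite{Bic81} and constructing foams \cite{AK09}.

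\paragraph{Weighted decision trees.}
Guesses and edge weights are also used to turn classical decision trees into quantum query algorithms \cite{LL16,BT20}, and the best weights there obey a bottom-up recursion \cite{CMP22}. That recursion is optimal within a family of algorithms. Ours has different prices and is optimal among all mechanisms.

\subsection{Applications}\label{sec:apps}

\subsubsection{What Makes a Rule Expensive}

The simplest rule stops at the first $\top$, and its tree is a path with leaves hanging off it. Nested copies of this rule turn out to be the only source of difficulty. Take a path from the root of $T$ to some node. Its \emph{teeth} are the subtrees hanging off the path, together with the subtree at its end. A \emph{comb} is a set of at least two teeth of one path. Let $S_\tau=0$ for a single leaf, and otherwise let
\[
S_\tau(T):=\max_{\text{combs }\{T_1,\dots,T_d\}}\Big(h_\tau(\log_2d)+\min_iS_\tau(T_i)\Big).
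\]

\begin{theorem}\label{theo:comb}
For all $T$ and $\tau\ge1$, we have $S_\tau(T)/9\le B_\tau(T)\le11S_\tau(T)$.
\end{theorem}

\begin{corollary}\label{coro:examples}
\textup{(a)} If $T$ stops at the $k$-th $\top$ or after $m\ge k$ queries, then
\[
\Lambda(T)=\Theta\big(\sqrt{k\min\{k,L\}}\,\ln(em/k)\big).
\]
\textup{(b)} If $T$ has depth $m$ and $2^b$ leaves, then
\[
\Omega\big(\sqrt{b\min\{b,L\}}\big)\le\Lambda(T)\le O\big(\sqrt{bL\ln(em/b)}\big).
\]
\end{corollary}

Part (a) sharpens \eqref{eq:old} to a tight bound and removes the restriction on $\beta$. Part (b) says that any analyst whose transcripts fit in $b$ bits pays about $\sqrt b$, however many of the answers are positive.

\subsubsection{Selection and Testing Together}

A \emph{program} is a tree that may also have selection nodes. At a selection node with $d\ge2$ children, the analyst submits sensitivity-$1$ scores $f_1,\dots,f_d$. The answer $i$ is $\alpha$-accurate if $f_i(D)\ge\max_jf_j(D)-\alpha$. Let $T^\flat$ be the binary tree obtained by replacing each selection node with a chain of $d-1$ tests that exits at the first $\top$.

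\begin{theorem}\label{theo:selection}
In the parameter range of Theorem~\ref{theo:main}, every program $T$ has $\alpha^*(T)=\Theta(\alpha^*(T^\flat))$. If $T$ is a sequence of selections among $2^{u_1}\ge2^{u_2}\ge\cdots$ candidates, in any order, then
\[
\Lambda(T^\flat)=\Theta\Big(\sum_{j\le L}u_j+\Big(L\sum_{j>L}u_j^2\Big)^{1/2}\Big).
\]
\end{theorem}

For example, fix $\gamma\in(1/2,1)$ and let $u_j\approx Wj^{-\gamma}$ for $j\le W^{1/\gamma}$. Then $\Lambda=\Theta_\gamma(WL^{1-\gamma})$ for all $L\le W^{1/\gamma}$. So every exponent between $0$ and $1/2$ occurs as the true dependence on $\log(1/\delta)$.

\subsubsection{Query Releasing}

\begin{corollary}\label{coro:release}
For every $\delta\in(0,1/2)$, an $(\eps,\delta)$-DP mechanism answers $k$ \emph{adaptively} chosen sensitivity-$1$ queries with error $O\big((\sqrt{k\log(1/\delta)}+\log(1/\delta))/\eps\big)$, with probability one.
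\end{corollary}

This bound was proved for non-adaptive queries in \cite{CLNSS23}, using \cite{GKM21}. Dagan and Kur \cite{DK22} proved it for adaptive queries when $\delta\ge\exp(-k/(\log^2k\log^4\log k))$. They also showed that i.i.d.\ unimodal bounded noise cannot cover all $\delta$. The shared radius avoids their obstruction.

\subsection{The Exact Constant}\label{sec:exact-intro}

Let $\AGM(a,b)$ be the arithmetic--geometric mean, the common limit of the iteration $(a,b)\mapsto(\frac{a+b}2,\sqrt{ab})$. Set $F=0$ for a single leaf. For a tree $T$ whose root has subtrees $T_0,T_1$, let $F(T)$ be the unique number above $\max\{F(T_0),F(T_1)\}$ with
\begin{equation}\label{eq:agm}
\AGM\Big(\sqrt{F(T)-F(T_0)},\ \sqrt{F(T)-F(T_1)}\Big)=\frac\pi2 .
\end{equation}

Let $\delta_\mu(\eps')$ be the least $\delta'$ for which $N(0,1)$ and $N(\mu,1)$ are $(\eps',\delta')$-indistinguishable. A sequence of mechanisms is \emph{asymptotically $\mu$-GDP} if it is $(\eps',\delta_\mu(\eps')+o(1))$-DP for every fixed $\eps'\ge0$, uniformly in $\calX$ and $n$. This is the limiting form of Gaussian differential privacy \cite{DRS22}.

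\begin{theorem}\label{theo:exact}
Fix $\mu>0$. Consider a sequence of stopping rules $T$, of depths $m$, with $F(T)/\ln^2(2m)\to\infty$.
\begin{itemize}
\item[\textup{(a)}] There are asymptotically $\mu$-GDP mechanisms whose error is at most $(1+o(1))\sqrt{F(T)}/\mu$ with probability one.
\item[\textup{(b)}] All asymptotically $\mu$-GDP mechanisms with failure probability $o(1)$ have error at least $(1-o(1))\sqrt{F(T)}/\mu$, even offline and for counting queries.
\end{itemize}
\end{theorem}

We will see that $F(T)\ge\ln|T|$, so the hypothesis holds whenever $\ln|T|\gg\ln^2(2m)$. For the complete tree of depth $m$, \eqref{eq:agm} gives $F=\pi^2m/4$. For general trees, the theorem requires no symmetry or product structure.

\paragraph*{Proof intuition.}
With stake $w$, the log-odds of contradicting the guess fall by about $w$ across a window of width about $r$. A wrong guess therefore leaks about $w/r$. Small leaks add up in squares and large ones add up linearly, which explains $h_\tau(w)$. At the far end of the window, a probability of $e^{-\Theta(w)}$ remains and has to be brought down to zero. The right guesses pay for this.

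For the lower bound, we use that an optimal strategy charges every leaf the same total. At each node we let the query value take one step of a reversible random walk. The walk has two eigenfunctions, one for each answer, which vanish where that answer is forbidden and decay at rates proportional to the two charges. The product of eigenfunctions along \emph{any} root-to-leaf path then decays at a rate governed by the common total. Whichever accurate leaf the mechanism outputs, comparing this product before and after the step reveals which of the two datasets was used.

\section{Proof of the Privacy Theorem}\label{sec:privacy}

Fix neighbors $D,D'$ and a deterministic analyst; a randomized analyst is a mixture of these. Fix $R\ge r$. We compare the run $P$ on $D$ with radius $R$ to the run $Q$ on $D'$ with radius $R+2$. For two distributions we write $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\subsection{Reduction to a Pair of Coins}

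\begin{lemma}\label{lem:coin}
Let $p$ and $q$ be the probabilities, under $P$ and $Q$, that a call to $\Test$ with stake $w$ contradicts the guess. Then
\[
p\le e^{36w/r}q,\qquad 1-p\le \exp(6e^{-3w}/r)\,(1-q),\qquad
H^2\le\begin{cases}9e^{-6w}/r^2&\text{if }q\ge p,\\ 324\,pw^2/r^2&\text{if }q<p.\end{cases}
\]
\end{lemma}

\begin{proof}
Move $(x,R)$ linearly, over a time interval $[0,1]$, from its value in $P$ to its value in $Q$. Then $y=R-x$ and $z=R+x$ have derivatives in $[1,3]$, and $y+z\ge2r$. Write the probability of contradicting the guess as $\sin^2\theta$ with $\theta\in[0,\pi/2]$. The function $\theta$ is continuous, and it is constant until both $y$ and $z$ are positive. From then on, with $\kappa=3w/r$,
\[
\tan\theta=\frac zye^{-\kappa y},\qquad
\theta'=\sin\theta\cos\theta\Big(\frac{z'}z-\frac{y'}y-\kappa y'\Big).
\]
We claim that
\begin{equation}\label{eq:ode}
-\frac{18w}{r}\sin\theta\ \le\ \theta'\ \le\ \frac{3e^{-3w}}{r}\cos\theta .
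\end{equation}
For the left inequality, $-\theta'\le3\sin\theta\,(\kappa+\cos\theta/y)$, so it suffices to show that $\cos\theta/y=(y^2+z^2e^{-2\kappa y})^{-1/2}$ is at most $\kappa$. This is clear if $y\ge1/\kappa$. Otherwise $z\ge r$, and the expression is at most $e/r\le\kappa$. For the right inequality, $\theta'>0$ forces $z<3/\kappa\le r$, and hence $y>r$. Then
\[
\theta'\le\frac{3\cos\theta\tan\theta}z=\frac{3e^{-\kappa y}}y\cos\theta\le\frac{3e^{-3w}}r\cos\theta .
\]

By \eqref{eq:ode}, $(\sin\theta)'\ge-(18w/r)\sin\theta$ and $(\cos\theta)'\ge-(3e^{-3w}/r)\cos\theta$. Integrating gives the two ratio bounds. Next, $H\le|\theta(1)-\theta(0)|$, since a chord is no longer than its arc. If $q\ge p$, use the right inequality in \eqref{eq:ode}. If $q<p$, integrate the left one from the last time at which $\theta=\theta(0)$. After that time $\sin\theta\le\sqrt p$.
\end{proof}

\begin{lemma}\label{lem:release}
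For a call to $\Release$, we have $dP/dQ\le e^{10/r}$ and $H^2\le72/r^2$.
\end{lemma}

\begin{proof}
Interpolate in the same way, with $x$ the query value. The density at $a$ is $\frac{15}{16}y^2z^2/R^5$ when $y=R+x-a$ and $z=R-x+a$ are both positive, and zero otherwise. Both $y$ and $z$ increase, so $dP/dQ\le(1+2/R)^5$. On the support, which has length $2R$, the time derivative of the square root of the density has absolute value at most
\[
\big|(y'z+yz')R^{-5/2}-5yzR^{-7/2}\big|\le6R^{-3/2}.
\]
Its $L_2$ norm is thus at most $\sqrt{72}/r$ at all times.
\end{proof}

\subsection{Analysis of One Call}

\begin{lemma}\label{lem:moment}
Suppose that $\lambda:=r/(100\tau)\ge1$. For each call, conditioned on the past,
\[
\Ex_P\big[(dP/dQ)^\lambda\exp(-\mathrm{charge}/\tau^2)\big]\le1 .
\]
\end{lemma}

\begin{proof}
Let $M=e^{1/\lambda}$ and $0\le\rho\le M$. Taylor's theorem and $(\rho-1)^2\le4M(\sqrt\rho-1)^2$ give
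\[
\rho^{\lambda+1}-1-(\lambda+1)(\rho-1)\le\lambda^2M^{\lambda-1}(\rho-1)^2\le11\lambda^2(\sqrt\rho-1)^2 .
\]
Taking expectations under $Q$, we get
\begin{equation}\label{eq:hell}
dP/dQ\le e^{1/\lambda}\quad\Longrightarrow\quad\Ex_P(dP/dQ)^\lambda\le1+11\lambda^2H^2 .
\end{equation}
For $\Release$, Lemma~\ref{lem:release} bounds the right side by $1+1/\tau^2$, as required. For $\Test$ there are two cases.

\medskip\noindent\textbf{Case 1: $w>\tau$.}
The bound holds for each answer separately. By Lemma~\ref{lem:coin}, $\lambda\ln(dP/dQ)$ is at most $0.36\,w/\tau\le h_\tau(w)/\tau^2$ after a wrong guess. After a right guess it is at most $0.06\,e^{-3w}/\tau\le e^{1-w}/\tau^2$, because $\tau<w\le e^{2w}$.

\medskip\noindent\textbf{Case 2: $w\le\tau$.}
Now \eqref{eq:hell} applies. Write $\Ex_P(dP/dQ)^\lambda=m_0+m_1$, where $m_1$ is the contribution of a wrong guess. If $q\ge p$, then $m_0+m_1\le1+e^{1-w}/\tau^2$, and both charges are at least $e^{1-w}$. If $q<p$, put $a=w^2/\tau^2\le1$. Then $m_0+m_1\le1+pa/2$ and $m_1=p(p/q)^\lambda\ge p$. Therefore
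\[
m_0+m_1e^{-a}\le1+pa/2-p(1-e^{-a})\le1 .\qedhere
\]
\end{proof}

\subsection{Wrap-up}

From here on, $P$ and $Q$ are the laws of the whole transcript. We claim that every event $E$ satisfies
\begin{equation}\label{eq:onesided}
P(E)\le e^{\eps/2}Q(E)+\delta/2 .
\end{equation}
In case (ii), multiplying the ratio bounds of Lemmas~\ref{lem:coin} and~\ref{lem:release} gives $dP/dQ\le e^{36B/r}\le e^{\eps/2}$. In case (i), $\lambda\ge2(B/\tau^2+L)/\eps\ge2/\eps$. Applying Lemma~\ref{lem:moment} call by call gives $\Ex_P(dP/dQ)^\lambda\le e^{B/\tau^2}$. Since $(1-e^{-u})_+\le e^{\lambda u}/\lambda$ for all real $u$,
\[
P(E)-e^{\eps/2}Q(E)\le\Ex_P\big(1-e^{\eps/2}\,dQ/dP\big)_+\le\frac{e^{B/\tau^2-\lambda\eps/2}}{\lambda}\le\frac{\eps e^{-L}}2=\frac\delta2 .
\]

Now integrate \eqref{eq:onesided} over $R$. The density at $R$ is $e^{\eps/2}$ times the density at $R+2$, unless $R+2$ is outside the support. That exception has probability $(e^{\eps/2}-1)/(e^{2L}-1)\le\delta/2$. This proves $(\eps,\delta)$-DP. Finally, every answer is $R$-accurate, and $\Pr[R>r+s]\le e^{-\eps s/4}$. This completes the proof of Theorem~\ref{theo:privacy}.\qed

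\section{Proof of Optimality}\label{sec:optimal}

\subsection{Preliminaries}

\begin{lemma}\label{lem:equalize}
Some strategy charges every leaf exactly $B_\tau(T)$. Moreover, $B_\tau(T)\ge\ln|T|$ and $B_1(T)\le2\ln|T|$.
\end{lemma}

\begin{proof}
We use induction for the first claim. Let the subtrees of the root satisfy $B_\tau(T_0)\ge B_\tau(T_1)$. Guess the edge to $T_0$, and choose $w$ with
\[
h_\tau(w)-e^{1-w}=B_\tau(T_0)-B_\tau(T_1).
\]
This is possible because the left side increases continuously from $0$ to $\infty$. All leaves now have the same total. Any other guess and stake charges at least as much on one of the two edges, so this total is optimal.

At every node, $\exp(-h_\tau(w))+\exp(-e^{1-w})\le u/e+e^{-u}\le1$, where $u=e^{1-w}\in(0,1]$. Hence the sum of $\exp(-\text{total charge})$ over leaves is at most $1$, and $B_\tau(T)\ge\ln|T|$.

For the last claim, guess the child with more leaves. If the other child has a fraction $\rho\le1/2$ of the leaves, stake $w=\log_2(1/\rho)$. The charges are $w\le2\ln(1/\rho)$ and $e^{1-w}\le2\rho\le2\ln\frac1{1-\rho}$. These bounds telescope to $2\ln|T|$.
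\end{proof}

Theorem~\ref{theo:privacy} and Lemma~\ref{lem:equalize} give the upper bound in Theorem~\ref{theo:main}. The rest of this section proves the lower bound.

Let $V$ be the set of internal nodes. A leaf is \emph{accurate for $x\in\mathbb Z^V$} if all answers on its path are $\alpha$-accurate when the query at each $v$ has value $x_v$. The next lemma lets us assume that the mechanism sees only $x$. Its proof is in Appendix~\ref{app:average}.

\begin{lemma}\label{lem:average}
Suppose that for all $\calX$ and $n$ there is an offline $(\eps,\delta)$-DP mechanism for counting queries with error $\alpha$ and failure probability $\beta$. Then on every finite box in $\mathbb Z^V$ there is a randomized map $M$ to the leaves such that $M(x)$ is accurate for $x$ with probability at least $1-\beta$, and
\[
\Pr[M(x')\in E]\le e^\eps\Pr[M(x)\in E]+\delta\qquad\text{for all $E$, whenever }\|x-x'\|_\infty\le1 .
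\]
If the mechanisms satisfy several privacy guarantees at once, then so does $M$.
\end{lemma}

Iterating the inequality shows that for $\|x-x'\|_\infty\le t$,
\begin{equation}\label{eq:group}
\Pr[M(x')\in E]\le e^{t\eps}\big(\Pr[M(x)\in E]+e^{-L}\big).
\end{equation}

We also need standard properties of the Jacobi elliptic functions. Fix a \emph{modulus} $\nu\in[0,1)$ and let $\nu'=\sqrt{1-\nu^2}$. The amplitude is defined by $\am0=0$ and $\am'=\sqrt{1-\nu^2\sin^2\am}$. Put $\sn=\sin\am$, $\cn=\cos\am$ and $\dn=\am'$, and define $K$ by $\am K=\pi/2$. Thus $\dn^2=\cn^2+\nu'^2\sn^2$.

\begin{fact}[{\cite[Sections 19.8, 19.9 and 22.8]{DLMF}}]\label{fact:elliptic}
We have $K=\pi/(2\AGM(1,\nu'))\ge\pi/2$ and $\ln4\le K+\ln\nu'\le\pi/2$. Let $s,c,d$ be the values of $\sn,\cn,\dn$ at $u$, let $s_1,c_1,d_1$ be their values at $\eta$, and let $Z=1-\nu^2s^2s_1^2$. Then
\[
\sn(u\pm\eta)=\frac{sc_1d_1\pm s_1cd}{Z},\qquad
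\cn(u\pm\eta)=\frac{cc_1\mp sds_1d_1}{Z},\qquad
\dn(u\pm\eta)=\frac{dd_1\mp\nu^2scs_1c_1}{Z}.
\]
In particular, $\sn(K-\eta)=c_1/d_1$.
\end{fact}

On $[0,K)$ we have $(\sn/\cn)'=\dn/\cn^2\ge\sqrt{1+(\sn/\cn)^2}$, and therefore
\begin{equation}\label{eq:sinh}
\sn u/\cn u\ge\sinh u .
\end{equation}

\subsection{A Random Walk with Two Eigenfunctions}

\begin{lemma}\label{lem:walk}
Let $N\ge3$ and $\eta=K/N$. On $\{0,\dots,N\}$, define $\psi_0(j)=\sn(j\eta)$ and $\psi_1(j)=\cn(j\eta)$. There is an exchangeable pair $(J,J')$ on this set, with $|J-J'|=1$, such that
\[
\Ex[\psi_i(J')\mid J=j]=e^{-a_i}\psi_i(j)\qquad\text{whenever }\psi_i(j)>0,
\]
where $a_0\ge\frac12\ln(1+\nu'^2\eta^2)$ and $a_1\ge\ln\cosh\eta$.
\end{lemma}

\begin{proof}
Pick the edge $\{j,j+1\}$ with probability proportional to $1/(\dn(j\eta)\dn((j+1)\eta))$, and orient it uniformly at random. Let $0<j<N$ and $u=j\eta$. Given $J=j$, the probabilities of $J'=j\pm1$ are proportional to $1/\dn(u\pm\eta)$. In the notation of Fact~\ref{fact:elliptic}, their difference is
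\[
b=\frac{\dn(u-\eta)-\dn(u+\eta)}{\dn(u-\eta)+\dn(u+\eta)}=\frac{\nu^2scs_1c_1}{dd_1}.
\]
Using $d_1^2+\nu^2c^2s_1^2=Z$, we obtain
\[
\Ex[\psi_0(J')\mid J=j]=\frac{sc_1d_1+bs_1cd}{Z}=\frac{c_1}{d_1}\,s,\qquad
\Ex[\psi_1(J')\mid J=j]=\frac{cc_1-bsds_1d_1}{Z}=c_1c .
\]
At the endpoints the step is forced, and $\psi_0(N-1)=(c_1/d_1)\psi_0(N)$ and $\psi_1(1)=c_1\psi_1(0)$. So the identities hold with $e^{2a_0}=1+\nu'^2s_1^2/c_1^2$ and $e^{2a_1}=1+s_1^2/c_1^2$. Now apply \eqref{eq:sinh}.
\end{proof}

\subsection{The Attack}

Let $\bar\alpha=\lfloor\alpha\rfloor+1$. Choose an integer $t\ge1$ and put $N=\lceil2\bar\alpha/t\rceil+2$. Give every node a guess and a modulus. With the numbers from Lemma~\ref{lem:walk}, give the guessed edge length $a_0$ and the other edge length $a_1$.

\begin{lemma}\label{lem:attack}
Suppose that every root-to-leaf path has length at least $A$. There are random $x,x'\in\mathbb Z^V$ in a finite box, with $\|x-x'\|_\infty=t$, and a set of leaves $\calE$ determined by $(x,x')$, such that the map $M$ of Lemma~\ref{lem:average} satisfies
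\[
\Pr[M(x)\in\calE]\le e^{-A},\qquad\Pr[M(x')\in\calE]\ge1-\beta-e^{-A}.
\]
\end{lemma}

\begin{proof}
Draw the pairs $(J_v,J'_v)$ of Lemma~\ref{lem:walk} independently for $v\in V$. Set $x_v=\pm(\bar\alpha-(J_v-1)t)$, with the plus sign if the guess at $v$ is $\bot$. Define $x'$ from $J'$ in the same way. The guessed answer is inaccurate in states $0$ and $1$, and the other answer is inaccurate in states $N-1$ and $N$.

For a leaf $\ell$, let $\Pi_\ell(J)$ be the product over the nodes $v$ on its path of $\psi_0(J_v)$ if the path follows the guess at $v$, and of $\psi_1(J_v)$ otherwise. By independence,
\begin{equation}\label{eq:decay}
\Ex[\Pi_\ell(J')\mid J]\le e^{-A}\,\Pi_\ell(J)\qquad\text{whenever }\Pi_\ell(J)>0 .
\end{equation}
Let $\calE$ consist of the leaves that are accurate for $x'$ and satisfy $\Pi_\ell(J')\ge\Pi_\ell(J)$. The function $\psi_0$ vanishes only at $0$, and $\psi_1$ only at $N$. Hence a leaf that is accurate for $x'$ has both $\Pi_\ell(J')>0$ and $\Pi_\ell(J)>0$.

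If $\ell=M(x)$, then $\ell$ is independent of $J'$ given $J$. Markov's inequality and \eqref{eq:decay} give $\Pr[\ell\in\calE]\le e^{-A}$. If $\ell=M(x')$, apply the same argument with $J$ and $J'$ exchanged. It shows that with probability at most $e^{-A}$, the leaf is accurate for $x'$ and has $\Pi_\ell(J)>\Pi_\ell(J')$. The leaf is inaccurate with probability at most $\beta$.
\end{proof}

\subsection{Wrap-up}

First apply \eqref{eq:group} to two vectors that differ only at the root, where they equal $\pm\bar\alpha$. This gives $1-\beta\le e^{2\bar\alpha\eps}(\beta+e^{-L})$, so
\[
2\bar\alpha\eps\ge\min\{L,\ln(1/\beta)\}-1\ge3.6 .
\]
In particular $\bar\alpha\ge2$, and hence $\bar\alpha\le2\alpha$. This proves the second term of the lower bound. It remains to show that $\Lambda(T)=O(\bar\alpha\eps)$.

Take $t=\min\{2\bar\alpha,\lfloor(L-2)/\eps\rfloor\}$ and the corresponding $N$. Use the strategy of Lemma~\ref{lem:equalize} for $\tau=N$. At a node with stake $w$, choose the modulus with $\nu'^2=e^{1-w}$. Then $K\ge\max\{1,w/2\}$ by Fact~\ref{fact:elliptic}. Since $\ln\cosh u\ge\min\{u^2,u\}/3$ for $u\ge0$,
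\[
a_1\ge\ln\cosh\frac{w}{2N}\ge\frac{h_N(w)}{12N^2},\qquad
a_0\ge\frac12\ln\Big(1+\frac{e^{1-w}}{N^2}\Big)\ge\frac{e^{1-w}}{12N^2}.
\]
So Lemma~\ref{lem:attack} applies with $A=B_N(T)/(12N^2)$. Averaging \eqref{eq:group} over $(x,x')$ gives $0.99-e^{-A}\le e^{t\eps-A}+e^{-2}$. Hence $A\le t\eps+1$, that is,
\[
B_N(T)\le12N^2(t\eps+1).
\]
If $t=2\bar\alpha$, then $N=3$ and $\ln|T|\le B_3(T)=O(\bar\alpha\eps)$. Otherwise $L/3\le t\eps\le L-2$ and $N\le8\bar\alpha/t$, so
\[
B_N(T)/N+NL\le13NL\le312\,\bar\alpha\eps .
\]
In both cases $\Lambda(T)=O(\alpha\eps)$. This completes the proof of Theorem~\ref{theo:main}.\qed

\section{Proofs for Applications}

\subsection{What Makes a Rule Expensive}

\begin{reminder}{Theorem~\ref{theo:comb}}
For all $T$ and $\tau\ge1$, we have $S_\tau(T)/9\le B_\tau(T)\le11S_\tau(T)$.
\end{reminder}

\begin{proof}
We drop the subscript $\tau$, note that $h(3u)\le9h(u)$, and argue by induction on $T$.

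For the left inequality, fix a strategy and a comb with $d$ teeth. Let $w_*=\max\{1,\frac12\ln d\}\ge\frac13\log_2d$. It suffices to find a tooth whose root is reached with charge at least $h(w_*)$. The first $d-1$ teeth hang off distinct nodes of the path. If the edge into one of them costs at least $h(w_*)$, we are done. Otherwise, at each of these nodes the edge along the path costs at least $e^{1-w_*}$: it is either a wrong guess, or a right guess with stake below $w_*$. The last tooth is then reached with charge at least $(d-1)e^{1-w_*}\ge w_*^2$.

For the right inequality, walk down from the root, always to a child with the larger value of $S$. Stop at the first node where $S\le S(T)-1$. List all teeth of this path as $T_1,\dots,T_d$ in non-increasing order of $S$, and let $\Delta_i=S(T)-S(T_i)$. We have $\Delta_i\ge1$ for every $i$. For the tooth at the end this holds by construction, and every other tooth forms a comb with its sibling. For $i\ge2$, the comb $\{T_1,\dots,T_i\}$ shows that $\Delta_i\ge h(\log_2i)$.

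Guess along the path, with stake $1+2\ln i$ at the node where $T_i$ hangs. The right guesses cost at most $\sum_i i^{-2}\le2$ in total, and the wrong guess into $T_i$ costs at most $9\Delta_i$. By induction, every leaf of $T_i$ is reached with charge at most $11\Delta_i+11S(T_i)=11S(T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:examples}]
(a) Always guessing $\bot$ with stake $w=\ln(em/k)$ gives $B_\tau\le kh_\tau(w)+k$. Conversely, $\lfloor m/k\rfloor$ consecutive $\bot$ edges form a comb with $\lfloor m/k\rfloor+1$ teeth, and such combs can be nested $k$ deep. So $B_\tau=\Theta(kh_\tau(w))$, and $\ln|T|=\Theta(kw)$ by Lemma~\ref{lem:equalize}. The AM--GM inequality gives $\Lambda=\Omega(w\min\{k,\sqrt{kL}\})$. When $L\le k$, this is attained at $\tau=w\sqrt{k/L}$. When $L>k$, it is attained by $\ln|T|$.

(b) The lower bound follows from $B_\tau\ge\ln|T|$ and AM--GM. For the upper bound, take the last strategy in the proof of Lemma~\ref{lem:equalize} and cap its stakes at $w_*=\ln(em/b)$. A wrong guess whose stake was $w$ now costs at most $w_*w$, and a right guess costs at most $b/m$ more than before. So $B_\tau\le3bw_*$ for all $\tau$. Take $\tau=\sqrt{bw_*/L}$ if this is at least $1$. Otherwise $L>b$, and we use $\Lambda\le b$.
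\end{proof}

\subsection{Selection and Testing Together}

\begin{proof}[Proof of Theorem~\ref{theo:selection}]
Suppose that $T^\flat$ can be run with error $\alpha>0$. To select among $f_1,\dots,f_d$, test the sensitivity-$1$ queries $(f_i-\max_jf_j)/2+2\alpha$ for $i=1,\dots,d-1$. Return the first $i$ that is answered $\top$, or $d$ if there is none. An accurate $\top$ implies $f_i\ge\max_jf_j-6\alpha$, and an accurate $\bot$ implies that $i$ is not a maximizer. So $\alpha^*(T)\le6\alpha^*(T^\flat)$.

Conversely, given queries $g_1,\dots,g_{d-1}$ on a chain of $T^\flat$, define the sensitivity-$1$ scores
\[
f_i=\min\{-g_1,\dots,-g_{i-1},g_i\}\quad(i<d),\qquad f_d=\min\{-g_1,\dots,-g_{d-1}\}.
\]
Some score is nonnegative, and $f_i\ge-\alpha$ says exactly that the $i$-th exit of the chain is $\alpha$-accurate. A mechanism for $T$ is therefore an offline mechanism for $T^\flat$ with the same error, and the lower bound of Theorem~\ref{theo:main} applies.

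For a sequence of selections, $B_\tau(T^\flat)=\Theta(\sum_jh_\tau(u_j))$. The lower bound is Theorem~\ref{theo:comb}, and the upper bound uses stake $1+u_j$ on the $j$-th chain. Since every $u_j\ge1$, it follows that $\Lambda=\Theta(\inf_{\tau>0}G(\tau))$, where
\[
G(\tau)=\tau L+\sum_j\min\{u_j^2/\tau,u_j\}.
\]
Let $U=\sum_{j>L}u_j^2$. Letting $\tau\to\sqrt{U/L}$ gives the claimed upper bound. For the lower bound, $\tau+\min\{u^2/\tau,u\}\ge u$ shows that $G\ge\sum_{j\le L}u_j$. If $U>0$, put $\sigma=\max\{\tau,u_{\lfloor L\rfloor+1}\}$. The same inequality gives $G\ge\lfloor L\rfloor\sigma+U/\sigma\ge\sqrt{LU}$.
\end{proof}

\subsection{Query Releasing}

\begin{proof}[Proof of Corollary~\ref{coro:release}]
Replace $\delta$ by $\min\{\delta,\eps/e\}$. Then $L$ is at most a constant times the original $\log(1/\delta)$. Call $\Release$ $k$ times, and apply Theorem~\ref{theo:privacy}(i) with $B=k$, $\tau=\max\{1,\sqrt{k/L}\}$ and $\beta=0$.
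\end{proof}

\section{The Exact Constant}\label{sec:exact}

In this section we prove Theorem~\ref{theo:exact}. A bet now consists of a guess and a modulus $\nu$. We charge $K^2$ for a wrong guess and $\nu'^2K^2$ for a right one. By Fact~\ref{fact:elliptic} and homogeneity, the pairs $(K,\nu'K)$ are exactly the solutions of $\AGM(a,b)=\pi/2$ with $a\ge b>0$. So \eqref{eq:agm} describes a strategy that charges every leaf exactly $F=F(T)$. Fix this strategy.

Fact~\ref{fact:elliptic} has two further consequences. First, $e^{-K^2}\le e^{1-2K}\le\nu'^2/2\le1-e^{-\nu'^2K^2}$, which gives $F\ge\ln|T|$ as in Lemma~\ref{lem:equalize}. Second, with $K_*=\pi+\ln m$,
\begin{equation}\label{eq:cap}
K\ge K_*\quad\Longrightarrow\quad\nu'^2K^2\le K^2e^{\pi-2K}\le e^{\pi-K}\le1/m .
\end{equation}
The hypothesis of the theorem says that $K_*=o(\sqrt F)$.

\subsection{The Lower Bound}

Suppose that along a subsequence the error is at most $\alpha=c\sqrt F/\mu$, where $0<c<1$. Fix $t$, so that $N=(2+o(1))\alpha/t$. We apply Lemma~\ref{lem:attack} with the guesses and moduli of our strategy, changed as follows. At a node with $K>K_*$, raise the modulus until $a_1\ge F/N^2$.

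At the nodes with $K\le K_*$ we have $K/N\to0$ uniformly. By Lemma~\ref{lem:walk}, each of their edges has length at least $(1-o(1))/(2N^2)$ times its charge. By \eqref{eq:cap}, right guesses at the remaining nodes account for a charge of at most $1$ on any path. So we may take
\[
A=(1-o(1))\frac{F-1}{2N^2}\ \longrightarrow\ A_\infty:=\frac{t^2\mu^2}{8c^2}.
\]

Let $x=x^0,x^1,\dots,x^t=x'$ be the equally spaced lattice points between $x$ and $x'$. Passing to a subsequence, assume that $\Pr[M(x^i)\in\calE]$ converges to some $p_i$ for each $i$. Then $p_0\le e^{-A_\infty}$ and $p_t\ge1-e^{-A_\infty}$. For every $\eps'\ge0$,
\[
p_{i+1}\le e^{\eps'}p_i+\delta_\mu(\eps'),\qquad1-p_i\le e^{\eps'}(1-p_{i+1})+\delta_\mu(\eps').
\]
Together these say that $\Phi^{-1}(p_{i+1})\le\Phi^{-1}(p_i)+\mu$, where $\Phi$ is the standard normal distribution function \cite{DRS22}. It follows that $e^{-A_\infty}\ge\Phi(-t\mu/2)$. As $t\to\infty$, the right side is $\exp(-(1+o(1))t^2\mu^2/8)$. This contradicts $c<1$ and proves part (b).

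\subsection{The Elliptic Mechanism}

Lower each modulus, where necessary, so that $K\le K_*$. By \eqref{eq:cap}, every leaf now has charge at most $F+1$. Let $\alpha_0=\sqrt F/\mu$ and $\sigma=(K_*/\alpha_0)^{1/3}=o(1)$. At each node, compute $x=\pm f(D)$ as in Algorithm~\ref{algo:main}, draw a fresh uniform $U\in[-\sigma,\sigma]$, and let
\[
\tilde u=\frac K2\Big(1-\frac x{\alpha_0}\Big)+U,\qquad u=\min\{K,\max\{0,\tilde u\}\}.
\]
Return the guess with probability $\sn^2u$, and the other answer with probability $\cn^2u$. The error is always at most $(1+2\sigma)\alpha_0$.

For $0<\tilde u<K$, the Fisher information of this answer about $x/\alpha_0$ is
\begin{equation}\label{eq:fisher}
I:=K^2\dn^2u=K^2\cn^2u+\nu'^2K^2\sn^2u ,
\end{equation}
and the right side is the expected charge. So the total information is governed by $F$, whatever the data. The next lemma makes this precise and completes the proof of part (a). Its proof is in Appendix~\ref{app:clt}.

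\begin{lemma}\label{lem:clt}
The elliptic mechanisms are asymptotically $\mu$-GDP.
\end{lemma}

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:average}}\label{app:average}

Let $\calX=\{0,1\}^V$ and $\Sigma=\{-1,0,1\}^V$. For $s\in\Sigma$, let $s^+,s^-\in\calX$ be its positive and negative parts. Fix an integer $G$, and let $W$ be large enough to bound the entries of all vectors $\xi$ used below.

For $\xi\in\mathbb Z^\Sigma$, the dataset $D(\xi)$ has one block of $2W$ rows for each $s\in\Sigma$. The first $W+\xi_s$ rows of the block equal $s^+$, and the rest equal $s^-$. Let $f_v$ count the rows with a $1$ in position $v$, minus the value of this count on $D(0)$. The vector of query values on $D(\xi)$ is then $\phi(\xi):=\sum_s\xi_s\,s$. Adding a unit vector $\mathbf 1_s$ to $\xi$ changes at most one row.

Given $x$ in the box, draw $\zeta$ uniformly from $\{1,\dots,G\}^\Sigma$, and put
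\[
\xi(x,\zeta)=\zeta+\sum_{v\in V}\big(x-\phi(\zeta)\big)_v\,\mathbf 1_{e_v},
\]
where $e_v\in\Sigma$ is the $v$-th standard basis vector. Let $M_G(x)$ be the output of the mechanism on $D(\xi(x,\zeta))$. Since $\phi(\xi(x,\zeta))=x$, the output is accurate for $x$ with probability at least $1-\beta$.

For $s\in\Sigma$ we have $\xi(x+s,\zeta+\mathbf 1_s)=\xi(x,\zeta)+\mathbf 1_s$. The laws of $\zeta$ and $\zeta+\mathbf 1_s$ are at total variation distance $1/G$. Therefore
\[
\Pr[M_G(x+s)\in E]\le e^\eps\Pr[M_G(x)\in E]+\delta+1/G .
\]
There are finitely many inputs and outputs, so $M_G$ converges along a subsequence as $G\to\infty$. The limit is the required map. The construction does not depend on $\eps$ or $\delta$, which gives the last claim.\qed

\subsection{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

For each tree, fix any neighbors $D,D'$ and any deterministic analyst. Add the variables $U$ to the transcript, which can only reveal more. Let $P,Q$ be the two laws of the transcript. Probabilities below are under $P$, and sums run over the steps of the interaction. We write $\Ex'$ for expectation given the past and the current $U$, and $o_P(1)$ for a quantity that tends to $0$ in probability.

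\paragraph{Total information.}
At a given step, let $u,u'$ be the values computed from $D,D'$, and let $\Delta=|\am u-\am u'|$. We have $|u-u'|\le K/(2\alpha_0)\le\sigma^3/2$. On $[0,K]$ we also have $|(\ln\dn)'|=\nu^2\sn\cn/\dn\le1$. Hence, with $I$ as in \eqref{eq:fisher} and for small $\sigma$,
\[
4\Delta^2\le e^{\sigma^3}I/\alpha_0^2,\qquad\Delta\le\sigma^3\dn u .
\]
Since $I=\Ex'[\mathrm{charge}]$, we have $\Ex\sum I\le F+1$. Moreover, $\sum(I-\mathrm{charge})$ is a martingale with variance at most $K_*^2(F+1)=o(F^2)$. Therefore
\[
\Gamma:=4\sum\Delta^2\le\mu^2+o_P(1),\qquad\Ex\,\Gamma=O(1).
\]

\paragraph{Individual steps are small.}
Let $(1+Y)^2$, with $Y\ge-1$, be the ratio of the probabilities of the realized answer under $Q$ and under $P$. Then $\Ex'Y=\cos\Delta-1$ and $\Ex'Y^2\le2(1-\cos\Delta)\le\Delta^2$.

Call a step \emph{bad} if $\tilde u$ is within $\sigma^2$ of $0$ or $K$, and \emph{good} otherwise. Given the past, a step is bad with probability at most $2\sigma$, and $I$ changes by a factor of at most $e^{4\sigma}$ as $U$ varies. So
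\[
\Ex\sum_{\text{bad}}Y^2\le\Ex\sum_{\text{bad}}\Delta^2=O(\sigma)\cdot\Ex\sum I/\alpha_0^2=o(1).
\]
In a good step there are two possibilities. Either $u=u'$ is an endpoint and $Y=\Delta=0$, or $u\in[\sigma^2,K-\sigma^2]$. In the second case both answers have positive probability, so $\Ex'Y^2=2(1-\cos\Delta)$. Also, $\sn\ge\tanh$ on $[0,K]$ by \eqref{eq:sinh}, and $\cn u/\dn u=\sn(K-u)$. This gives
\[
|Y|\le\frac{\Delta}{\min\{\sn u,\cn u\}}\le\frac{\sigma^3}{\tanh(\sigma^2)}\le2\sigma .
\]
It follows that $\max|Y|=o_P(1)$, and that $\sum_{\text{good}}(Y^2-\Ex'Y^2)$ has variance $O(\sigma^2)$. Hence $\sum Y^2=\Gamma/4+o_P(1)$.

\paragraph{The limit.}
Expanding $2\ln(1+Y)$ to second order gives
\[
\ln\frac{dQ}{dP}=2\sum(Y-\Ex'Y)-\frac\Gamma2+o_P(1).
\]
The sum on the right, with its factor $2$, is a martingale with total conditional variance $\Gamma+o_P(1)$. It satisfies Lindeberg's condition, because the good increments are $O(\sigma)$ and the bad ones have total second moment $o(1)$.

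For our fixed pair $D,D'$, the quantity $s^2:=\max\{\mu^2-\Gamma,0\}$ is a function of the transcript. Append to the transcript $j=\lceil1/\sigma\rceil$ independent observations, distributed as $N(0,1)$ under $P$ and as $N(s/\sqrt j,1)$ under $Q$. Again this can only reveal more. It adds to the log-likelihood ratio a martingale with conditional variance $s^2$, minus $s^2/2$, and it preserves Lindeberg's condition. Now $\Gamma+s^2\to\mu^2$ in probability.

The martingale central limit theorem \cite[Chapter~3]{HH80} states that a martingale array satisfying Lindeberg's condition, whose total conditional variance tends in probability to a constant $\mu^2$, converges in law to $N(0,\mu^2)$. So the log-likelihood ratio of the extended transcript converges in law to $X\sim N(-\mu^2/2,\mu^2)$. For every fixed $\eps'\ge0$,
\[
\sup_E\big(P(E)-e^{\eps'}Q(E)\big)=\Ex_P\big(1-e^{\eps'}\,dQ/dP\big)_+\ \longrightarrow\ \Ex\big(1-e^{\eps'+X}\big)_+=\delta_\mu(\eps').
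\]
The sequence of datasets and analysts was arbitrary, so the bound holds uniformly.\qed

\end{document}
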